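\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{myDef}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}

\title{When Do Return Distributions Make Optimization Easy?\\ An Exponential Separation between Distributional and Classical Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional reinforcement learning (RL) fits the law of the return and then acts on its mean alone. We prove that this detour can reduce the cost of optimization from exponential to polynomial. We work in Block MDPs whose latent state can be read from the features by an unknown linear probe. The features are otherwise arbitrary, and values may depend on the latent state in an arbitrary nonlinear way. First, if the return distributions of the latent states are linearly independent, then the weight-decayed Cram\'er loss of a deep gated residual network has no spurious stationary points in the sublevel set that contains the initialization, with polynomial constants. Neural Fitted Z-Iteration, run with end-to-end minibatch SGD, therefore finds a near-optimal policy in polynomial time from exploratory data. Scalar values can never be linearly independent, whereas return distributions are so for generic rewards in a broad class of MDPs. Second, for every reward table in a box of constant size we construct such MDPs on which every expectation-based method, with any architecture, needs exponentially many gradient queries or exponential precision. Finally, if learning parities with noise is hard, then no loss on scalar Bellman targets, and no prescribed list of return statistics, can replace the distribution.
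\end{abstract}

\section{Introduction}

Distributional reinforcement learning~\cite{c51} trains a critic to predict the law of the return, while classical RL predicts its expectation. The policy usually depends only on the mean of the prediction, yet distributional agents often learn much better. Lyle et al.~\cite{lyle} showed that the natural distributional update gives exactly the classical value estimates under tabular and linear approximation. They asked what it is in a deep network that gains from the distribution.

Sun, Jiang and Kong~\cite{sun} proposed that the answer lies in optimization. Within Neural Fitted Z-Iteration (Neural FZI), they studied a linear softmax critic and argued that the categorical loss is stable and, under a variance condition, reaches a $\tau$-stationary point in $O(\tau^{-2})$ rather than $O(\tau^{-4})$ steps. This leaves two questions open. For a deep critic the loss is not convex, so why should a stationary point be a good one? And can the return distribution solve problems that classical RL cannot solve in any reasonable time, however it is tuned?

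We answer both questions. The mechanism is one of rank. If the environment has $N$ latent states, their values are $N$ numbers, but their return distributions can be $N$ linearly independent vectors. In that case \emph{every} function of the latent state is a linear combination of the critic's expected targets. We show that any remaining prediction error is then visible in the gradient. Our contributions are as follows.

\begin{itemize}
\item \textbf{A benign landscape.} For a deep residual critic, the excess distributional loss is bounded by the gradient norm plus a small weight-decay term (Theorem~\ref{thm:landscape}). We make no Gaussian, product or independence assumption on the features, and we do not linearize the network.
\item \textbf{Polynomial-time control.} Neural FZI with bootstrapped targets and minibatch SGD returns a near-optimal policy in polynomial time (Theorem~\ref{thm:fzi}). The rank condition holds for randomly perturbed rewards whenever, for example, the latent dynamics are deterministic (Proposition~\ref{prop:generic}).
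\item \textbf{An exponential separation.} On the same class of problems, expectation-based methods need exponentially many queries or exponential precision, for an open set of reward tables (Theorem~\ref{thm:lower}). Classification losses on scalar targets do not close the gap (Theorem~\ref{thm:lpn}).
\end{itemize}

To our knowledge, this is the first superpolynomial separation between the optimization costs of distributional and classical RL.

\section{Related Work}

\noindent\textbf{Interpretation of distributional RL.} The optimization arguments of \cite{imani,sun,xqc} bound gradient norms, gradient variances or condition numbers. Wang et al.~\cite{wang23,wang24} prove small-loss and variance-dependent sample complexity bounds, assuming an optimization oracle. Farebrother et al.~\cite{stop} find in experiments that cross-entropy on scalar targets recovers the benefit. Theorem~\ref{thm:lpn} shows that this cannot hold in general. The idea that the distribution supplies auxiliary tasks goes back to \cite{c51}, and our rank condition makes it precise. Li et al.~\cite{li} analyze feature learning by scalar TD on a family of MDPs with quadratic structure.

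\noindent\textbf{Loss functions and computational hardness.} In supervised learning it is known that squared-loss gradients are correlational queries, and that nonlinear functions of the label can be much more informative~\cite{ckm,joshi}. Our lower bounds rest on this idea and on the parity arguments of the statistical query model~\cite{kearns}. The positive results of \cite{ckm,joshi} concern Gaussian or product inputs with a fixed number of relevant directions. Layerwise training is known to exploit staircases and hierarchies among targets~\cite{abbe,daniely}. Here no hierarchy is assumed, and our main result trains all layers together. For Block MDPs~\cite{du}, most algorithms assume a regression oracle. An exception is the quasi-polynomial algorithm for decision-tree decoders in \cite{gmr}, which also handles exploration.

\noindent\textbf{Stationary points of deep networks.} Shamir~\cite{shamir} showed that certain residual networks have no local minimum worse than the best linear predictor. We compare with the Bayes predictor. We borrow antisymmetric layers from \cite{haber}, and the conservation of a Hamiltonian across the depth of a regularized residual network from \cite{owhadi,jacot}. We prove the finite-depth version that we need. The moments in Proposition~\ref{prop:moments} are degree-two multicalibration errors in the sense of \cite{gopalan}. Full multicalibration implies accuracy under a weak learning condition~\cite{globus}, and we show that degree two suffices under a rank condition. Rank conditions of this kind are familiar from spectral learning~\cite{ahk}.

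\section{Preliminary Knowledge}

\noindent\textbf{Classical RL.} We consider an episodic Block MDP with horizon $H$, $A$ actions, and at most $N$ latent states at each step. At step $h$ the latent state $z$ emits an observation $s$ from an unknown law, and different latent states have disjoint emission supports. After action $a$, the reward $r\in[0,1]$ and the next latent state $z'$ are drawn from a law that depends only on $(h,z,a)$. We write $P_h(z'|z,a)$ for the transition probabilities. Policies are Markov in the observation. The return $Z_h^\pi(z,a)$ is the sum of the rewards from step $h$ on, and $Q_h^\pi=\E Z_h^\pi$. Stars denote optimal quantities. The learner sees features $x=x(s)\in\R^d$ with $\|x\|\le1$ and constant first coordinate $x_1=1/2$. All norms are Euclidean (Frobenius) unless marked otherwise.

\noindent\textbf{Categorical distributional RL.} We use the $k=nH+1$ atoms $0,1/n,\dots,H$. Each reward is rounded at random to one of its two neighboring atoms so as to preserve its mean. This implements the usual categorical projection~\cite{c51,rowland} and changes no value function. From now on $Z_h^\pi$ is the rounded return. We represent its law by the survival vector $S_h^\pi(z,a)\in[0,1]^k$, whose entries are $\Pr(Z_h^\pi(z,a)\ge i/n)$ for $0\le i<k$. The mean is $\mathrm{mean}(S)=\frac1n\sum_{i\ge1}S_i$. The Euclidean distance between survival vectors is, up to scale, the Cram\'er distance.

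For $r=j/n$, put $(\mathcal T_rS)_i=1$ if $i\le j$ and $(\mathcal T_rS)_i=S_{i-j}$ otherwise. The map $\mathcal T_r$ is affine and nonexpansive, and the distributional Bellman equation is
\begin{equation}\label{eq:bellman}
S_h^\pi(z,a)=\E\big[\mathcal T_rS_{h+1}^\pi(z',\pi_{h+1}(s'))\,\big|\,z,a\big],\qquad S_{H+1}^\pi=(1,0,\dots,0).
\end{equation}

\section{Optimization Analysis}

Section~\ref{sec:fzi} describes the algorithm and the assumptions. Section~\ref{sec:landscape} studies the landscape of one phase, Section~\ref{sec:control} derives the guarantee for control, and Section~\ref{sec:lower} gives the separation.

\subsection{Neural Fitted Z-Iteration with a Deep Critic}\label{sec:fzi}

\noindent\textbf{Parameterization.} Let $m=Ak$. The critic is a residual network of width $m$ and depth $L$ whose layers are gated by the features:
\begin{equation}\label{eq:net}
u_0=0,\qquad u_l=u_{l-1}+L^{-1/2}\big(\Omega_l(x)u_{l-1}+D_lx\big),\qquad f_\theta(x)=u_L .
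\end{equation}
Here $\Omega_l(x)=\sum_ix_i\Omega_{l,i}$, each $\Omega_{l,i}\in\R^{m\times m}$ is antisymmetric, and $D_l\in\R^{m\times d}$. The parameters are $\theta=(\theta_1,\dots,\theta_L)$ with $\theta_l=(\Omega_l,D_l)$, and gradients are taken in this linear space. The output has one block $f_\theta(x)_a\in\R^k$ for each action.

\noindent\textbf{Distributional loss.} Neural FZI runs the phases $h=H,\dots,1$, starting from $\hat S_{H+1}=(1,0,\dots,0)$. In phase $h$, a transition $(s,a,r,s')$ gives the bootstrapped target $Y=\mathcal T_r\hat S_{h+1}(s',\hat\pi_{h+1}(s'))$. The objective is the Cram\'er loss with weight decay,
\begin{equation}\label{eq:obj}
J(\theta)=\frac A2\,\E\big\|f_\theta(x(s))_a-Y/\sqrt m\big\|^2+\frac\lambda2\|\theta\|^2 .
\end{equation}
We run SGD on all parameters from $\theta=0$, with fresh minibatches and step size $\lambda/250$. We stop when the minibatch gradient has norm at most $\lambda^2$. Then $\hat S_h(s,a)$ is $\sqrt m f_\theta(x(s))_a$ clipped to $[0,1]^k$, and $\hat\pi_h(s)$ maximizes $\mathrm{mean}(\hat S_h(s,a))$ over $a$.

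\noindent\textbf{Three assumptions.} As in \cite{sun}, we set exploration aside. The first assumption is the usual pushforward coverage condition~\cite{xie}.

\begin{assumption}[Coverage]\label{as:cover}
In phase $h$ the latent state has law $\rho_h$ and the action is uniform. The law $\rho_1$ is the initial law of the MDP, and $P_h(z'|z,a)\le C\rho_{h+1}(z')$ for all $h<H$, where $C\ge1$.
\end{assumption}

\begin{assumption}[Linear probe]\label{as:probe}
For each $h$ there are a matrix $U$ and vectors $\mu_z$, all unknown, with
\[
\|U\|_{\rm op}\le B,\quad \|\mu_z\|\le B,\quad \|\mu_z-\mu_{z'}\|\ge1\ \ (z\ne z'),\quad \E_{\rho_h}\|Ux(s)-\mu_z\|^2\le\delta^2,
\]
where $B\ge1$.
\end{assumption}

For instance, the latent state may consist of a few unknown discrete coordinates of the observation, or may be a count over an unknown set of coordinates. The rest of the observation can have any law and can depend on the latent state.

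Let $\bV_h^\pi$ be the matrix whose $z$-th column is $(S_h^\pi(z,a))_a/\sqrt m\in\R^m$. We write $\sigma_{\min}(\bV)\ge\sigma$ to mean that $\|\bV c\|\ge\sigma\|c\|$ for all $c$.

\begin{assumption}[Independent return distributions]\label{as:rank}
There are $\sigma,\varepsilon_0>0$ such that $\sigma_{\min}(\bV_h^\pi)\ge\sigma$ for every step $h$ and every policy $\pi$ with $\|Q_h^*-Q_h^\pi\|_\infty\le\varepsilon_0$.
\end{assumption}

This allows stochastic dynamics and rewards that arrive only at the last step, as in the MDPs of Theorem~\ref{thm:lpn}.

\subsection{Landscape Analysis: No Spurious Stationary Points}\label{sec:landscape}

Fix a phase. Draw one target for each action at the observation $s$, and stack them as $y=(Y_a)_a/\sqrt m$. Then
\begin{equation}\label{eq:pop}
J(\theta)=\tfrac12\E\|f_\theta(x)-y\|^2+\tfrac\lambda2\|\theta\|^2 ,
\end{equation}
and the conditional mean of $y$ depends only on $z$. We isolate this structure.

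\begin{myDef}[Revealing problem]\label{def:rev}
A random triple $(x,z,y)$ is \emph{$\sigma$-revealing} if $(x,z)$ is as in Section 3 and Assumption~\ref{as:probe}, $y\in\R^m$ has $\|y\|\le1$, and $\E[y|x,z]=\nu_z$, where the vectors $\nu_z$ have norm at most one and form the columns of a matrix $\bV$ with $\sigma_{\min}(\bV)\ge\sigma>0$. The excess loss of a predictor is $\cE(f)=\E\|f(x)-\nu_z\|^2$.
\end{myDef}

For a square-integrable $f=f(x)\in\R^m$, consider the three moments
\[
M_1=\E[(f-y)x^\top],\qquad M_2=\E[(fy^\top-yf^\top)\otimes x],\qquad M_3=\E\langle f-y,f\rangle .
\]

\begin{prop}[Three moments control the excess loss]\label{prop:moments}
In a $\sigma$-revealing problem, every such $f$ satisfies
\[
\cE(f)\le 2M_3+\frac{12NB}{\sigma^2}\big(\|M_1\|+\|M_2\|\big)+\frac{8N^2\delta^2}{\sigma^4}.
\]
\end{prop}

The proof is in Appendix~\ref{app:moments}. To see the idea, take $\delta=0$ and express the bias of $f$ on each latent state in the basis $(\nu_z)$. This gives a square matrix. If $M_2=0$, the matrix commutes with multiplication by the codes $\mu_z$, so it is diagonal. If $M_1=0$, its rows sum to zero, so it vanishes. The remaining error is the variance of $f$ within latent states, and this equals $M_3$.

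The moments $M_1$ and $M_2$ make up the gradient for a new layer appended to \eqref{eq:net}. Weight decay forces the per-layer gradient to be small on average, and a conservation law carries this bound to the end of the network.

\begin{theorem}[No spurious stationary points]\label{thm:landscape}
Consider \eqref{eq:pop} for a $\sigma$-revealing problem, with $0<\lambda\le1/4$ and $L\ge\lambda^{-3}$. Let $c_0=6400$. Every $\theta$ with $J(\theta)\le1$ satisfies
\[
\cE(f_\theta)\le\frac{c_0NB}{\sigma^2}\Big(\sqrt\lambda+\frac{\|\nabla J(\theta)\|}{\lambda^{3/2}}\Big)+\frac{8N^2\delta^2}{\sigma^4}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:landscape}. Since $J(0)\le1/2$, the theorem applies to every descent method started at zero.

\noindent\textbf{Remark: Scalar targets.} The rank condition cannot be dropped. Let $s$ be uniform on a Boolean cube, let $x$ be affine in $s$, and let $z$ count the ones in a fixed set of at least two coordinates. For the rank-one target $y=(-1)^ze_1$, the point $\theta=0$ is stationary for every $L$ and $\lambda$, and its excess loss is $1$. The smoothness bound in Appendix~\ref{app:fzi} is the same for both kinds of target. The distribution changes what stationarity implies.

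\noindent\textbf{Remark: KL divergence.} The mechanism also works for the cross-entropy loss of C51. Consider the network
\[
u_0=0,\qquad u_l=u_{l-1}+\Theta_l(x)\,\mathrm{softmax}(u_{l-1}),\qquad f=\mathrm{softmax}(u_L),
\]
where $\Theta_l(x)=\sum_ix_i\Theta_{l,i}$ with unconstrained matrices. For $L=1$ this is the linear softmax critic of \cite{sun}. For this network we obtain a guarantee for layerwise training.

\begin{prop}[Cross-entropy loss]\label{prop:kl}
Consider a $\sigma$-revealing problem in which $y$ is a probability vector. Repeatedly append a layer $\Theta_l=0$ and update it by one gradient step of size one on $-\E\langle y,\log f\rangle$, using any gradient estimate with error at most $\tau/4$. Stop when the estimate has norm at most $\tau$. This happens after at most $4\tau^{-2}\log m$ updates, and then $\cE(f)\le50\sqrt m\,NB\sigma^{-2}\tau+8N^2\delta^2\sigma^{-4}$.
\end{prop}

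The proof is in Appendix~\ref{app:kl}.

\subsection{Polynomial-Time Control by Distributional RL}\label{sec:control}

\begin{theorem}[Neural FZI runs in polynomial time]\label{thm:fzi}
Let $\varepsilon,\beta\in(0,1)$, suppose that Assumptions~\ref{as:cover}--\ref{as:rank} hold, and set
\[
\varepsilon_1=\frac{\min\{\varepsilon,\varepsilon_0,\sigma\}^2}{4CH^4Nkm},\qquad
\lambda=\Big(\frac{\varepsilon_1\sigma^2}{24c_0NB}\Big)^2,\qquad L=\lceil\lambda^{-3}\rceil .
\]
Suppose that $\delta\le\sigma^2\sqrt{\varepsilon_1}/(16N)$. With a suitable minibatch size $O(A^2H\lambda^{-11}/\beta)$, with probability at least $1-\beta$, every phase stops after $O(\lambda^{-5})$ steps and $\hat\pi$ is $\varepsilon$-optimal for the initial law. The total number of samples and arithmetic operations is polynomial in
\[
d,\ N,\ A,\ H,\ n,\ B,\ C,\ 1/\sigma,\ 1/\varepsilon_0,\ 1/\varepsilon,\ 1/\beta .
\]
The step bound and the optimality guarantee hold with certainty if each minibatch gradient is replaced by an arbitrary vector within $\lambda^2/4$ of $\nabla J$.
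\end{theorem}

The proof is in Appendix~\ref{app:fzi}. We next show that Assumption~\ref{as:rank} holds with polynomial constants for generic rewards. Call the latent dynamics \emph{$p$-concentrated} if, from every $(h,z,a)$ and under every deterministic latent policy, some latent trajectory to the end of the episode has probability at least $p$. Deterministic dynamics have $p=1$. Arbitrary stochastic dynamics qualify if each transition enters an absorbing state with probability at least $p$.

\begin{prop}[Generic rewards give independent distributions]\label{prop:generic}
Let the dynamics be $p$-concentrated. Let the rewards be deterministic functions $r_h(z,a)$ whose entries are drawn independently from densities bounded by $\phi$. If $n\ge16N^2H^2\phi/(p\beta)$, then with probability at least $1-\beta$ Assumption~\ref{as:rank} holds with
\[
\sigma=\frac{p}{6\sqrt{Nm}},\qquad \varepsilon_0=\frac{\sigma\beta}{2HN^{3/2}A^2\phi},
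\]
simultaneously for all emission laws.
\end{prop}

The proof is in Appendix~\ref{app:generic}.

\subsection{Exponential Acceleration over Classical RL}\label{sec:lower}

A lower bound for one architecture could be blamed on that architecture. We therefore restrict only the way in which rewards enter the update.

\begin{myDef}[Expectation-based learner]\label{def:classical}
In each query, the learner chooses a policy and functions $g_0,\dots,g_H$ from reward-free trajectories $(s_1,a_1,\dots,s_H,a_H)$ to $[-1,1]$. An oracle returns $\E[g_0+\sum_hr_hg_h]$ up to an arbitrary error of at most $\tau$. The queries may be adaptive and randomized, and computation is unrestricted.
\end{myDef}

After division by a bound on its size, each coordinate of the gradient of a squared TD loss is such a query. This holds for any architecture and target network, with one-step or multi-step returns. Policy gradients and gradients of reward-free auxiliary losses also have this form. The optimizer that uses the answers is arbitrary.

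In this subsection $s\in\{0,1\}^d$ and $x(s)=(1/2,\,s/(2\sqrt d))\in\R^{d+1}$. For $I\subseteq[d]$ put $|s|_I=\sum_{j\in I}s_j$. Let $\mathcal R$ be the box of reward tables $r:\{0,\dots,d\}\times\{1,2\}\to[0,1]$ with
\[
\Big|r(t,1)-\frac12-\frac14\cos\frac{\pi t}2\Big|\le\frac1{128},\qquad
\Big|r(t,2)-\frac12-\frac14\sin\frac{\pi t}2\Big|\le\frac1{128}.
\]

\begin{theorem}[Exponential lower bound for classical RL]\label{thm:lower}
For every $r\in\mathcal R$ there is a weight function $w:\{0,\dots,d\}\to[\frac12,\frac32]$ with the following property. Let $\mathcal M_I$ be the MDP with $H=1$, observation law proportional to $w(|s|_I)$, latent state $|s|_I$, and deterministic reward $r(|s|_I,a)$. Let $I$ be a uniformly random subset of $[d]$. For every $\tau\le1/100$ there is a valid oracle under which any expectation-based learner making $q$ queries outputs a $\frac1{10}$-optimal policy with probability at most
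\[
25(d+16)(q+1)\,\tau^{-2}e^{-d/105}.
\]
This holds even if the learner knows $r$ and $w$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Each $\mathcal M_I$ satisfies Assumptions~\ref{as:cover} and~\ref{as:probe} with $N=d+1$, $C=1$, $B=2d$ and $\delta=0$. If $r$ is uniform on $\mathcal R$, then Proposition~\ref{prop:generic} applies to all $d+1$ latent states with $p=1$ and $\phi=64$. Deleting columns does not decrease $\sigma_{\min}$, so its conclusion holds for all $I$ at once. Theorems~\ref{thm:fzi} and~\ref{thm:lower} now give the separation.

\begin{corollary}[Exponential separation]\label{cor:sep}
For all but a fraction $\beta$ of the tables in $\mathcal R$, Neural FZI finds an $\varepsilon$-optimal policy in every $\mathcal M_I$ in time $\mathrm{poly}(d,1/\varepsilon,1/\beta)$, using gradients of inverse polynomial precision. For every table in $\mathcal R$, an expectation-based learner that finds a $\frac1{10}$-optimal policy with probability $1/2$ for all $I$ and all valid oracles needs $(q+1)/\tau^2\ge e^{\Omega(d)}$.
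\end{corollary}

\noindent\textbf{Interpretation of Corollary~\ref{cor:sep}.} Both learners receive approximate expectations under the same data distribution. The only difference is that distributional gradients are nonlinear in the reward. The classical learner may use the network \eqref{eq:net}, so the gap is not one of expressiveness. Both sides may use a quadratic loss, so it is not one of smoothness. The rewards are deterministic and generic, so nothing has been hidden in their noise. The nonlinear layers are essential: with $\Omega_l=0$ the critic is linear, which is the setting where Cram\'er updates and classical updates agree~\cite{lyle}.

\noindent\textbf{Is a classification loss enough?} Definition~\ref{def:classical} does not cover a nonlinear loss on a scalar Bellman target, such as the histogram loss~\cite{imani,stop}. Nor does it cover critics that propagate a few moments. The next result treats both, and gives them a perfect target network. Recall that \emph{learning parities with noise} (LPN) asks to recover $I$ from uniform points $s$ labeled by $(-1)^{|s|_I}$, where each label is flipped with probability $1/4$. The best known running time is $2^{O(d/\log d)}$~\cite{bkw}.

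\begin{theorem}[Prescribed statistics do not suffice]\label{thm:lpn}
Fix $d\ge2$ and any functions $\psi_1,\dots,\psi_K:\R\to\R$. There are MDPs $\mathcal M'_I$, $I\subseteq[d]$, with $H=A=2$ and the following properties.
\begin{enumerate}
\item Assumptions~\ref{as:cover}--\ref{as:rank} hold with $\delta=0$, $\varepsilon_0=1$ and $N,n,B,C,1/\sigma\le\mathrm{poly}(d,K)$. Hence Neural FZI solves them in polynomial time.
\item Suppose that an algorithm receives any data from step two, but sees step one only through i.i.d.\ samples
\[
\big(s,\ a,\ r,\ \E[Z_2^*|s'],\ \E[\psi_1(Z_2^*)|s'],\dots,\E[\psi_K(Z_2^*)|s']\big).
\]
If it finds a $\frac1{20}$-optimal policy with constant probability, then it solves LPN in dimension $d$ with polynomial overhead, given the values of the $\psi_j$ on the atoms.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lpn}. The second part applies to all efficient algorithms working on actual samples. The case $K=0$ covers every loss on the scalar Bellman target.

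\section{Conclusion, Limitations and Future Work}

Return distributions help optimization by giving the latent states linearly independent targets. For the deep critic studied here, this makes every approximate stationary point below the initial loss nearly optimal, and it yields polynomial-time control on problems that are exponentially hard for expectation-based methods.

\noindent\textbf{Limitations and future work.} Our polynomials have large degree, and we report no experiments. The end-to-end guarantee uses the gated architecture \eqref{eq:net} and the Cram\'er loss. For the KL loss we proved only a layerwise guarantee for one phase. Assumption~\ref{as:rank} fails if two latent states have the same return distributions, and $\sigma$ can be very small under long, strongly mixing dynamics. Like all statistical query bounds, Theorem~\ref{thm:lower} allows adversarial gradient errors, and its observation law is chosen after the reward table. Standard multilayer perceptrons, quantile losses and online exploration remain open.

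\appendix

\section{Proof of Proposition~\ref{prop:moments}}\label{app:moments}

\begin{proof}
Write $\cE=\cE(f)$. Let $\bW$ be the matrix whose $i$-th column is $\E[(f-\nu_i)\mathbf 1\{z=i\}]$. Put $\bV^+=(\bV^\top\bV)^{-1}\bV^\top$ and $\bX=\bV^+\bW$. Then $\|\bV^+\|_{\rm op}\le1/\sigma$ and $\bV^\top\bW=\bV^\top\bV\bX$. Since $\E[y|x,z]=\nu_z$ and the entries of $\bV^\top\bV$ lie in $[-1,1]$,
\begin{equation}\label{eq:excess}
\cE=\E\langle f-\nu_z,f\rangle-\E\langle f-\nu_z,\nu_z\rangle=M_3-\operatorname{tr}(\bV^\top\bV\bX)\le M_3+\sum_{i,i'}|\bX_{ii'}| .
\end{equation}

\noindent\textbf{(1) Off-diagonal entries.} Let
\[
\Xi=\E[fy^\top-yf^\top|x,z]=(f-\nu_z)\nu_z^\top-\nu_z(f-\nu_z)^\top .
\]
Then $\|\Xi\|\le\sqrt2\|f-\nu_z\|$ and $M_2=\E[\Xi\otimes x]$. Let $\Lambda_j$ be the diagonal matrix that holds the $j$-th coordinates $\mu_{z,j}$ of the codes, and define
\[
\Sigma_0=\E\,\Xi=\bW\bV^\top-\bV\bW^\top,\qquad
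\Sigma_j=\E[\Xi\mu_{z,j}]=\bW\Lambda_j\bV^\top-\bV\Lambda_j\bW^\top\quad(j\ge1).
\]
Since $x_1=1/2$, we have $\|\Sigma_0\|\le2\|M_2\|$. Writing $\mu_z=Ux-(Ux-\mu_z)$ and using Cauchy--Schwarz gives
\[
\Big(\sum_{j\ge1}\|\Sigma_j\|^2\Big)^{1/2}=\|\E[\Xi\otimes\mu_z]\|\le B\|M_2\|+\delta\sqrt{2\cE}.
\]
Multiplying by $\bV^+$ on the left and by its transpose on the right turns $\Sigma_0$ into $\bX-\bX^\top$ and $\Sigma_j$ into $\bX\Lambda_j-\Lambda_j\bX^\top$. Therefore
\[
\bX\Lambda_j-\Lambda_j\bX=\bV^+\Sigma_j(\bV^+)^\top-\Lambda_j\bV^+\Sigma_0(\bV^+)^\top .
\]
The $(i,i')$ entry on the left is $\bX_{ii'}(\mu_{i',j}-\mu_{i,j})$. Take the Euclidean norm over $i,i',j$. The codes have pairwise distance at least $1$ and norm at most $B$, so
\[
\Big(\sum_{i\ne i'}\bX_{ii'}^2\Big)^{1/2}\le\sigma^{-2}\big(3B\|M_2\|+\delta\sqrt{2\cE}\big).
\]

\noindent\textbf{(2) Diagonal entries.} The row sums satisfy $\bX\mathbf 1=\bV^+\E[f-y]$, so $\|\bX\mathbf 1\|\le2\|M_1\|/\sigma$. Hence
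\[
\sum_{i,i'}|\bX_{ii'}|\le\|\bX\mathbf 1\|_1+2\sum_{i\ne i'}|\bX_{ii'}|
\le\frac{2\sqrt N}{\sigma}\|M_1\|+\frac{6NB}{\sigma^2}\|M_2\|+\frac{2N\delta}{\sigma^2}\sqrt{2\cE}.
\]
The last term is at most $\cE/2+4N^2\delta^2/\sigma^4$. Substitute into \eqref{eq:excess}, rearrange, and use $\sigma\le1\le B$.
\end{proof}

\section{Proof of Theorem~\ref{thm:landscape}}\label{app:landscape}

Put $\alpha=L^{-1/2}$. For a layer parameter $\xi=(\Omega_\xi,D_\xi)$, write $F_\xi(u)=\Omega_\xi(x)u+D_\xi x$. Then $\|\Omega_\xi(x)\|_{\rm op}\le\|\xi\|$ and $\|F_\xi(u)\|\le\|\xi\|\sqrt{1+\|u\|^2}$. Define the backpropagated errors by $p_L=f_\theta(x)-y$ and $p_{l-1}=(I+\alpha\Omega_l(x))^\top p_l$.

\begin{lemma}\label{lem:stable}
If $\|\theta\|^2\le L$, every product of consecutive matrices $I+\alpha\Omega_l(x)$ has operator norm at most $2$. Consequently $\|u_l\|\le2\|\theta\|$ and $\|p_l\|\le2\|p_L\|$.
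\end{lemma}

\begin{proof}
By antisymmetry, $\|I+\alpha\Omega_l(x)\|_{\rm op}^2\le1+\alpha^2\|\theta_l\|^2$. The product therefore has norm at most $\exp(\|\theta\|^2/(2L))<2$. Unroll the two recursions and use $\sum_l\alpha\|\theta_l\|\le\|\theta\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
From $J(\theta)\le1$ we get $\|\theta\|^2\le2/\lambda\le L$ and $\E\|p_L\|\le\sqrt2$. Lemma~\ref{lem:stable} gives $\E\|p_l\|\le2\sqrt2$ and $\sqrt{1+\|u_l\|^2}\le3/\sqrt\lambda$. Put $\kappa=17/\sqrt\lambda$, which exceeds twice the product of these two bounds. Define $G_l$ and $g_l$ in the space of layer parameters by
\[
\langle G_l,\xi\rangle=\E\langle p_l,F_\xi(u_{l-1})\rangle,\qquad \langle g_l,\xi\rangle=\E\langle p_l,F_\xi(u_l)\rangle .
\]
By the chain rule, $\nabla_{\theta_l}J=\alpha G_l+\lambda\theta_l$.

\noindent\textbf{(1) Weights are nearly proportional to gradients.} We have
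\begin{equation}\label{eq:incr}
F_\xi(u_l)-F_\xi(u_{l-1})=\alpha\Omega_\xi(x)F_{\theta_l}(u_{l-1}),
\end{equation}
so $\|g_l-G_l\|\le\alpha\kappa\|\theta_l\|/2$. Let
\[
v_l=\theta_l+\frac\alpha\lambda g_l=\frac1\lambda\big(\nabla_{\theta_l}J+\alpha(g_l-G_l)\big),\qquad v=(v_1,\dots,v_L).
\]
Since $L\ge\lambda^{-3}$,
\begin{equation}\label{eq:v}
\|v\|\le\frac1\lambda\Big(\|\nabla J\|+\frac{\kappa\|\theta\|}{2L}\Big)\le\frac{\|\nabla J\|+13\lambda^2}{\lambda}.
\end{equation}

\noindent\textbf{(2) Conservation across depth.} By \eqref{eq:incr} and the recursion for $p_{l-1}$, we have the exact identity $g_l-g_{l-1}=\alpha\mathcal K_l\theta_l$, where the linear operator $\mathcal K_l$ is defined by
\[
\langle\mathcal K_l\xi',\xi\rangle=\E\big\langle p_l,\ \Omega_\xi(x)F_{\xi'}(u_{l-1})-\Omega_{\xi'}(x)F_\xi(u_{l-1})\big\rangle .
\]
This operator is antisymmetric and has operator norm at most $\kappa$. Substitute $\theta_l=v_l-\alpha g_l/\lambda$ and take the inner product with $g_l$. The term $\langle\mathcal K_lg_l,g_l\rangle$ vanishes, which leaves
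\[
\|g_l\|^2=\langle g_{l-1},g_l\rangle+\alpha\langle\mathcal K_lv_l,g_l\rangle,\qquad\text{so}\qquad\|g_l\|\le\|g_{l-1}\|+\alpha\kappa\|v_l\| .
\]
Summing gives $\|g_L\|\le\min_{1\le l\le L}\|g_l\|+\kappa\|v\|$. Moreover,
\[
\min_{1\le l\le L}\|g_l\|\le\Big(\sum_{l=1}^L\alpha^2\|g_l\|^2\Big)^{1/2}=\lambda\|v-\theta\|\le\lambda\|v\|+\sqrt{2\lambda}.
\]
Together with \eqref{eq:v} and $\lambda+\kappa\le18/\sqrt\lambda$, this gives
\begin{equation}\label{eq:gL}
\|g_L\|\le236\sqrt\lambda+18\lambda^{-3/2}\|\nabla J\| .
\end{equation}

\noindent\textbf{(3) The three moments.} Let $f=f_\theta$. The antisymmetric part of $(f-y)f^\top$ is $\frac12(fy^\top-yf^\top)$. Thus $g_L=(M_2/2,\,M_1)$, and $\|M_1\|+\|M_2\|\le\sqrt5\|g_L\|$. The output $f_\theta$ is linear in $D=(D_1,\dots,D_L)$, so $\langle\nabla_DJ,D\rangle=M_3+\lambda\|D\|^2$. Hence
\[
M_3\le\|\nabla J\|\,\|\theta\|\le\lambda^{-3/2}\|\nabla J\| .
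\]
Insert these bounds and \eqref{eq:gL} into Proposition~\ref{prop:moments}. Both $12\sqrt5\cdot236$ and $12\sqrt5\cdot18+2$ are less than $6400$.
\end{proof}

\section{Proof of Proposition~\ref{prop:kl}}\label{app:kl}

We use the following descent inequality here and in Appendix~\ref{app:fzi}. Suppose that a function $\Phi$ is $(1/\eta)$-smooth along the step, that $\|\hat g-\nabla\Phi(\theta)\|\le\tau/4$, and that $\|\hat g\|>\tau$. Then
\begin{equation}\label{eq:descent}
\Phi(\theta-\eta\hat g)\le\Phi(\theta)-\tfrac34\eta\|\hat g\|^2+\tfrac12\eta\|\hat g\|^2\le\Phi(\theta)-\eta\tau^2/4 .
\end{equation}

\begin{proof}
Let $f$ be the current prediction. The gradient for a new layer at zero is $G=\E[(f-y)f^\top\otimes x]$. The loss is $1$-smooth in this layer, because its Hessian in the logits has operator norm at most one and $\|\Theta(x)f\|\le\|\Theta\|$. The loss starts at $\log m$ and is nonnegative, so \eqref{eq:descent} bounds the number of updates.

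At termination $\|G\|\le5\tau/4$. Taking antisymmetric parts gives $\|M_2\|\le2\|G\|$. Since $f^\top\mathbf 1=1$, contracting the second index of $G$ with $\mathbf 1$ gives $\|M_1\|\le\sqrt m\|G\|$. Taking the trace of the slice for $x_1=1/2$ gives $M_3\le2\sqrt m\|G\|$. Proposition~\ref{prop:moments} now yields $\cE(f)\le40\sqrt m\,NB\sigma^{-2}\|G\|+8N^2\delta^2\sigma^{-4}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fzi}}\label{app:fzi}

\begin{proof}
\textbf{(1) SGD finds a stationary point.} Consider the ball $\|\theta\|\le2/\sqrt\lambda$. Lemma~\ref{lem:stable} applies there and gives $1+\|u_l\|\le b$, where $b=4.5/\sqrt\lambda$. The derivatives along a unit direction $\xi=(\xi_l)$ satisfy
\[
\dot u_l=(I+\alpha\Omega_l(x))\dot u_{l-1}+\alpha F_{\xi_l}(u_{l-1}),\qquad
\ddot u_l=(I+\alpha\Omega_l(x))\ddot u_{l-1}+2\alpha\Omega_{\xi_l}(x)\dot u_{l-1}.
\]
Hence $\|\dot u_l\|\le2b$ and $\|\ddot u_l\|\le8b$. Since $\|f_\theta-y\|\le b$, on this ball we have
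\[
\|\nabla^2J\|_{\rm op}\le12b^2+\lambda\le250/\lambda,\qquad\|\nabla J\|\le2b^2+2\sqrt\lambda\le41/\lambda .
\]
The gradient of the data term of \eqref{eq:obj} on one transition has norm at most $41A/\lambda$.

Suppose that each gradient estimate has error at most $\lambda^2/4$. A point with $J\le1$ has norm at most $\sqrt{2/\lambda}$. A step from it has length less than $1/5$, so it stays in the ball. By \eqref{eq:descent} with $\tau=\lambda^2$, each step lowers $J$ by at least $\lambda^5/1000$. The phase therefore stops within $500\lambda^{-5}$ steps, at a point with $J\le1/2$ and $\|\nabla J\|\le\frac54\lambda^2$.

With minibatch size $n_b$, Chebyshev's inequality bounds the conditional probability of an inaccurate estimate at a point of the ball by $16\cdot41^2A^2\lambda^{-6}/n_b$. A union bound over the first failure among $O(H\lambda^{-5})$ estimates gives the stated minibatch size. From now on we assume that all estimates are accurate.

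If a phase is $(\sigma/2)$-revealing, Theorem~\ref{thm:landscape} shows that its output satisfies
\begin{equation}\label{eq:phase}
\cE(f_\theta)\le12c_0NB\sigma^{-2}\sqrt\lambda+128N^2\delta^2\sigma^{-4}\le\varepsilon_1 .
\end{equation}

\noindent\textbf{(2) Error propagation.} Put
\[
\zeta=\sqrt{Cm\varepsilon_1}=\frac{\min\{\varepsilon,\varepsilon_0,\sigma\}}{2H^2\sqrt{Nk}} .
\]
Let $T_h(z,a)=\E[Y|z,a]$ be the mean target in phase $h$. With $z$ the latent state of $s$, define
\begin{gather*}
e_h(s)^2=\sum_a\|\hat S_h(s,a)-T_h(z,a)\|^2,\\
\Delta_h=\max_{z,a}\|T_h(z,a)-S_h^{\hat\pi}(z,a)\|,\qquad \Gamma_h=\|Q_h^*-Q_h^{\hat\pi}\|_\infty .
\end{gather*}
The quantities $\Delta_h$ and $\Gamma_h$ depend only on the phases $h+1,\dots,H$. We show by backward induction that
\begin{equation}\label{eq:ind}
\Delta_h\le(H-h)\zeta,\qquad\Gamma_h\le2\sqrt k\,H(H-h)\zeta .
\end{equation}
Both vanish at $h=H$.

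Assume \eqref{eq:ind} at step $h$. Then $\Gamma_h\le\varepsilon_0$, so $\sigma_{\min}(\bV_h^{\hat\pi})\ge\sigma$. The matrix with columns $(T_h(z,a))_a/\sqrt m$ differs from $\bV_h^{\hat\pi}$ by at most $\sqrt N\Delta_h\le\sigma/2$. Thus phase $h$ is $(\sigma/2)$-revealing. Clipping cannot increase the distance to $T_h\in[0,1]^k$, so \eqref{eq:phase} gives $\E_{\rho_h}e_h^2\le m\varepsilon_1$. By Assumption~\ref{as:cover}, the mean of $e_h$ is at most $\zeta$ conditionally on any latent state and action at step $h-1$. For $h=1$ the same bound holds under the initial law.

Since $\mathcal T_r$ is nonexpansive, \eqref{eq:bellman} gives $\Delta_{h-1}\le\Delta_h+\zeta$. Since $\mathrm{mean}(\cdot)$ is $\sqrt k$-Lipschitz, every action satisfies
\[
|\mathrm{mean}(\hat S_h(s,a))-Q_h^{\hat\pi}(z,a)|\le\sqrt k\,(e_h(s)+\Delta_h).
\]
The greedy choice of $\hat\pi_h$ then gives
\begin{equation}\label{eq:greedy}
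\max_aQ_h^*(z,a)-Q_h^{\hat\pi}(z,\hat\pi_h(s))\le\Gamma_h+2\sqrt k\,(e_h(s)+\Delta_h).
\end{equation}
Averaging over the preceding transition yields $\Gamma_{h-1}\le\Gamma_h+2\sqrt kH\zeta$, which completes the induction. Finally, averaging \eqref{eq:greedy} at $h=1$ over the initial law bounds the suboptimality of $\hat\pi$ by $2\sqrt kH^2\zeta\le\varepsilon$.
\end{proof}

\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

\begin{proof}
\textbf{(1) Action gaps.} For $a\ne a'$, the difference $Q_h^*(z,a)-Q_h^*(z,a')$ is $r_h(z,a)$ plus a quantity independent of $r_h(z,a)$. Let $g=\beta/(2HNA^2\phi)$. By a union bound, all these differences exceed $g$ in absolute value with probability at least $1-\beta/2$. Also, the optimal latent policy $\pi^*$ is almost surely unique.

\noindent\textbf{(2) The optimal policy.} Fix $h$ and condition on the rewards after step $h$. They determine the law of the unrounded sum of later rewards, starting from $(z,1)$ and following $\pi^*$. This law has an atom $c_z$ of mass at least $p$. Let $I_z$ be the closed interval of radius $H/n$ around $r_h(z,1)+c_z$, and define the matrix
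\[
E_{zz'}=\Pr\big(Z_h^{\pi^*}(z',1)\in I_z\big).
\]
Rounding changes a return by at most $H/n$, so $E_{zz}\ge p$. For $z\ne z'$, the event defining $E_{zz'}$ requires $r_h(z,1)+c_z$ to lie within $2H/n$ of the unrounded return from $(z',1)$. Averaging over $r_h(z,1)$ gives $\E E_{zz'}\le4H\phi/n$. By Markov's inequality, the off-diagonal entries sum to at most $p/2$, except with probability $8N^2H\phi/(np)\le\beta/(2H)$. In that case $\sigma_{\min}(E)\ge p/2$.

The probability of an interval is a difference of survival probabilities. Hence $E=T\bV_h^{\pi^*}$, where each row of $T$ has at most two nonzero entries, equal to $\pm\sqrt m$. Thus $\|T\|_{\rm op}\le\sqrt{2Nm}$ and
\[
\sigma_{\min}(\bV_h^{\pi^*})\ge\frac{p}{2\sqrt{2Nm}}\ge2\sigma .
\]

\noindent\textbf{(3) Near-optimal policies.} The difference $Q_h^*(z,a)-Q_h^\pi(z,a)$ is the expected sum of the action gaps that $\pi$ incurs after step $h$. If it is at most $\varepsilon_0$, then $\pi$ deviates from $\pi^*$ with probability at most $\varepsilon_0/g=\sigma/\sqrt N$. Each survival probability changes by at most this amount, so $\|\bV_h^\pi-\bV_h^{\pi^*}\|\le\sigma$. A union bound over (1) and the $H$ events in (2) finishes the proof. None of these events involves the emissions.
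\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $M=16p$ be the least multiple of $16$ greater than $d$, so $M\le d+16$. We expand functions on $\mathbb Z_M$ in the characters $t\mapsto e^{2\pi ijt/M}$, where $-M/2<j\le M/2$ and $i=\sqrt{-1}$. Call a function \emph{high} if its coefficients vanish for $|j|\le p$. Real and imaginary parts of high functions are high.

\noindent\textbf{(1) Choice of the weights.} Encode the reward table as
\[
v(t)=\big(r(t,1)-\tfrac12\big)+i\big(r(t,2)-\tfrac12\big)=\tfrac14i^t+\Delta(t),\qquad\|\Delta\|_\infty\le\tfrac1{72},
\]
and extend it to $\mathbb Z_M$ by setting $\Delta(t)=0$ for $d<t<M$. We construct a real $w$ such that both $w-1$ and $wv$ are high.

Let $\mathsf F_p$ be the Fej\'er operator, with multiplier $(1-|j|/p)_+$. It is convolution with a probability vector. The de la Vall\'ee Poussin operator $\mathsf L=2\mathsf F_{2p}-\mathsf F_p$ therefore has norm at most $3$ on $\ell_\infty$. Its multiplier is $1$ for $|j|\le p$ and $0$ for $|j|\ge2p$. For a complex function $g$ put
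\[
w_g(t)=1+g(t)i^{-t}+\overline{g(t)}\,i^t .
\]
The map $g\mapsto-4\mathsf L(w_g\Delta)$ is a $\frac13$-contraction on $\ell_\infty$, and the image of zero has norm at most $\frac16$. So it has a fixed point $g$ with $\|g\|_\infty\le\frac14$, and all frequencies of $g$ satisfy $|j|<2p$.

Let $w=w_g$, which takes values in $[\frac12,\frac32]$. Since $i^t$ has frequency $4p$, the function $w-1$ is high. The fixed-point equation gives
\[
wv=\tfrac14i^t+\tfrac14\bar g\,(-1)^t+(w\Delta-\mathsf L(w\Delta)),
\]
and each of the three terms is high. Both $|w-1|$ and $|wv|$ are at most $\frac12$.

\noindent\textbf{(2) High functions are nearly invisible.} Let $\E_0$ denote expectation under the uniform law on the cube. For $|\varphi|\le1$ and $\pi/8\le|\omega|\le\pi$, expanding the square with independent copies $s,s'$ gives
\[
\E_I\big|\E_0[\varphi(s)e^{i\omega|s|_I}]\big|^2\le\E_0\prod_{j=1}^d\Big|\frac{1+e^{i\omega(s_j-s_j')}}2\Big|=\Big(\frac{1+\cos(\omega/2)}2\Big)^d\le\cos^{2d}\frac\pi{32}\le e^{-d/105}.
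\]
Put $\gamma=\sqrt Me^{-d/210}$. If $\psi$ is high and $|\psi|\le\frac12$, then by Parseval's identity its coefficients have $\ell_1$ norm at most $\sqrt M/2$. By the triangle inequality, every bounded $\varphi$ satisfies
\begin{equation}\label{eq:invisible}
\big\|\E_0[\varphi(s)\psi(|s|_I)]\big\|_{L^2(I)}\le\tfrac12\gamma\|\varphi\|_\infty .
\end{equation}

\noindent\textbf{(3) One query.} Fix a query $(\pi,g_0,g_1)$ and let $\Phi_I$ be its exact value in $\mathcal M_I$. Define
\[
\varphi_0(s)=\sum_a\pi(a|s)\big(g_0(s,a)+\tfrac12g_1(s,a)\big),\qquad\varphi_a(s)=\pi(a|s)g_1(s,a)\quad(a=1,2).
\]
The number $\bar\Phi=\E_0\varphi_0$ does not depend on $I$. Evaluating $w$ and $v$ at $|s|_I$, we have
\[
\Phi_I-\bar\Phi=\frac{\E_0\big[(\varphi_0-\bar\Phi)(w-1)+\varphi_1\operatorname{Re}(wv)+\varphi_2\operatorname{Im}(wv)\big]}{\E_0w}.
\]
Here $\E_0w\ge\frac12$, $|\varphi_0-\bar\Phi|\le3$ and $|\varphi_1|,|\varphi_2|\le1$. So \eqref{eq:invisible} gives $\|\Phi_I-\bar\Phi\|_{L^2(I)}\le5\gamma$, and
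\begin{equation}\label{eq:cheb}
\Pr\nolimits_I\big(|\Phi_I-\bar\Phi|>\tau\big)\le25\gamma^2/\tau^2 .
\end{equation}

\noindent\textbf{(4) Adaptive queries.} The oracle answers $\bar\Phi$ whenever this is valid, and answers $\Phi_I$ otherwise. Fix the learner's randomness and consider the run in which every answer is $\bar\Phi$. Its $q$ queries and its output $\hat\pi$ do not depend on $I$.

Add one more query, with the uniform policy, $g_0=0$ and $g_1(s,a)=2\hat\pi(a|s)-1$. For this query $\bar\Phi=0$, and $\Phi_I$ is the value of $\hat\pi$ minus the value of the uniform policy. By \eqref{eq:cheb}, except with probability $25(q+1)\gamma^2/\tau^2$, the actual run coincides with this run and $\hat\pi$ beats the uniform policy by at most $\tau\le\frac1{100}$. The optimal policy beats the uniform policy by
\[
\tfrac12\E|r(t,1)-r(t,2)|\ge\tfrac12\big(\tfrac14-\tfrac1{64}\big)>0.11 .
\]
In that case $\hat\pi$ is not $\frac1{10}$-optimal. Averaging over the learner's randomness completes the proof.
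\end{proof}

\section{Proof of Theorem~\ref{thm:lpn}}\label{app:lpn}

\begin{proof}
\textbf{Construction.} At step one, $s$ is uniform on $\{0,1\}^d$, the latent state is $t=|s|_I$, the actions are $a=\pm1$, and the reward is zero. The next state is $(t,b)$, where $b=a(-1)^t$ with probability $3/4$ and $b=-a(-1)^t$ otherwise. It is observed through the features $(\frac12,\frac t{2d},\frac b2,0,\dots,0)$. The law $\rho_2$ is uniform on $\{0,\dots,d\}\times\{\pm1\}$.

Let $n=2(d+1)(K+3)+1$. Split the atoms $1/n,\dots,(n-1)/n$ into blocks of size $K+3$, one for each pair $(t,b)$, and let $\eta_0$ be the uniform law on these atoms. By counting dimensions, each block carries a nonzero signed measure $\kappa_{t,b}$ that annihilates the $K+2$ functions $1,\mathrm{id},\psi_1,\dots,\psi_K$. Scale it so that its largest entry in absolute value is $1/(n-1)$. For either action, the reward at $(t,b)$ has the law
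\[
\eta_{t,b}=\tfrac12\,\mathrm{Dirac}\big(\tfrac{1+b}2\big)+\tfrac12(\eta_0+\kappa_{t,b}).
\]
This is a probability measure with mean $\frac12+\frac b4$. Its integrals against $\psi_1,\dots,\psi_K$ depend only on $b$.

\noindent\textbf{(1) The assumptions.} Assumptions~\ref{as:cover} and~\ref{as:probe} hold with $N=C=2(d+1)$, $B=2d$ and $\delta=0$, using the codes $t$ and $(t,b)$. As vectors of masses, the $\kappa_{t,b}$ are orthogonal to one another, to $\eta_0$, and to the point masses at $0$ and $1$. Projecting onto their span gives
\[
\Big\|\sum_{t,b}c_{t,b}\,\eta_{t,b}\Big\|\ge\frac{\|c\|}{2n}.
\]
At step one, the return law for $(t,a=1)$ is a mixture of $\eta_{t,1}$ and $\eta_{t,-1}$ with weights $\frac34$ and $\frac14$ in some order. These laws therefore satisfy the same inequality with an extra factor $\frac34$. Taking differences of a survival vector is a linear map of norm at most $2$. Hence $\sigma_{\min}(\bV_h^\pi)\ge1/(6n\sqrt m)$ for $h=1,2$ and every policy $\pi$.

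\noindent\textbf{(2) The reduction.} Data from step two do not depend on $I$ and can be simulated. Given an LPN sample $(s,\ell)$, draw $a$ uniformly and set $b=a\ell$. Then $(s,a,b)$ has the correct law, and the sample in the statement is a known function of $(s,a,b)$. So we can run the algorithm on LPN samples.

Since $Q_1^*(t,a)=\frac12+\frac18a(-1)^t$, a $\frac1{20}$-optimal policy $\hat\pi$ outputs $(-1)^{|s|_I}$ with probability at least $4/5$ for uniform $s$. Let $s^{(j)}$ be $s$ with its $j$-th bit flipped. By a union bound, $\hat\pi(s)\hat\pi(s^{(j)})=(-1)^{\mathbf 1\{j\in I\}}$ with probability at least $3/5$. A majority vote over $O(\log d)$ independent points for each $j$ recovers $I$ with high probability.
\end{proof}

\end{document}
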